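# The noise-aware posterior of differentially private regression is Gaussian in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A data holder can support linear regression by publishing, once, a noisy Gram matrix and a noisy vector of cross products. As the dimension grows, the privacy noise becomes as large as the Gram matrix itself, and the usual estimator can diverge. Bayesian inference that models the noise is the natural remedy, but it requires a prior on the covariance matrix and an integral over all its entries. Here we determine this posterior in the high-dimensional limit. For Gaussian or spherical Laplace noise, and for every rotation-invariant prior with bounded condition number, the posterior of the regression coefficients approaches an explicit Gaussian in Wasserstein distance, although in general it does not contract. The Gaussian can be computed from the release in polynomial time, without knowledge of the prior. We also find the exact Bayes prediction risk and attain it with a noise-corrected conjugate gradient estimator, which is asymptotically minimax on every rotation-invariant parameter set. A non-private sample of size $o(d)$ changes neither limit.

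## 1 Introduction

Perturbing the sufficient statistics is one of the simplest ways to make regression differentially private [1–3]. Honkela et al. [1] used it for drug sensitivity prediction, combining a small clean data set with a large private one. Their method treats the perturbed statistics as exact. They proposed, as a next step, to include the noise in the Bayesian model and to weight the two sources accordingly. We solve this problem in the limit where the dimension is large, the noise is of the same order as the signal, and the clean sample is small compared with the dimension.

## 2 Noise-aware differentially private learning

Differential privacy [4, 5] limits how much the distribution of a release can change when one record is replaced. For records $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ we study the release

$$Y=\frac1n\sum_i x_ix_i^T+\sqrt t\,G,\qquad b=\frac1n\sum_i x_iy_i+\sqrt u\,\zeta .$$

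Here $\zeta\sim N(0,I/d)$, and $G$ is symmetric with independent entries $G_{ij}\sim N(0,(1+\delta_{ij})/d)$ for $i\le j$. The covariates have covariance $\Sigma$ and the regression coefficients are $\beta$.

At a fixed privacy level, $t$ is of order $d^3/n^2$. If $t\to0$, then $Y^{-1}b$ is consistent for well-conditioned $\Sigma$, provided that $u\to0$ as well. We keep $t>0$ fixed, so that the treatment of the noise affects the error at leading order.

Noise-aware inference goes back to Williams and McSherry [6]. For regression it has been carried out by Markov chain Monte Carlo under a specified model for the covariates [7–9]. Asymptotic normality is available in fixed dimension [10]. To our knowledge, neither the posterior nor the Bayes risk was known in the present regime.

The difficulty is that $b\approx\Sigma\beta$ is itself informative about $\Sigma$. It is therefore not enough to denoise $Y$ and then solve a linear system. Symmetry shows that an optimal estimator rescales each coordinate of $b$ in the eigenbasis of $Y$. But every scale factor could depend in an arbitrary way on all the eigenvalues and all the squared coordinates.

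We exclude such dependence by cutting the spectrum of $Y$ into narrow bands and rotating the unknown parameters within each band. The score of this rotation is a commutator with $Y$. On a band of width $\delta$ its trivial bound is $O(\delta)$, which is exactly too large to be useful. We prove the bound $O(\delta^{3/2})$. A transport inequality then shows that the posterior is nearly isotropic within each band, apart from the direction of $b$.

## 3 Results

The noise-aware posterior is asymptotically Gaussian (Theorem 2). Let $(\lambda_i,v_i)$ be the eigenpairs of $Y$. Up to a vanishing error in the Wasserstein distance $W_2$ on $\mathbb R^d$, the coordinates of $\beta$ are independent given the data, with

$$\langle v_i,\beta\rangle\sim N\big(m(\lambda_i)\langle v_i,b\rangle,\ s(\lambda_i)/d\big).$$

The functions $m$ and $s$ are given in Eq. (2) and are estimated from the release. The same estimate works for all rotation-invariant priors. These include priors with outlying eigenvalues and priors under which $\beta$ is aligned with particular eigenvectors of $\Sigma$. The approximation also holds for each rescaled coefficient $\sqrt d\,\beta_j$.

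The smallest achievable excess prediction error is the quantity $R$ in Eq. (3) (Theorem 3). The lower bound applies to all measurable estimators, even those that know the parameters up to a rotation. A polynomial in $Y$, fitted from the release and applied to $b$, attains it.

Both theorems allow $o(d)$ clean records in addition to the release, and neither optimal procedure uses them. In this range the clean data can thus be given weight zero without asymptotic loss. This agrees with the empirical finding in [1] that they matter little once the private sample is large.

The results have four limitations.

- We obtain no rate of convergence.
- A clean sample proportional to $d$ is not covered.
- Pure differential privacy is covered through spherical Laplace noise, but the entrywise Laplace noise of [1] is not.
- Optimality concerns the use of this release. Other mechanisms can need fewer samples [11].

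## 4 Methods

### 4.1 Linear regression model

Let $x_i\sim N(0,\Sigma)$ and $y_i\mid x_i\sim N(x_i^T\beta,1)$. For a known $\kappa>1$, assume

$$\kappa^{-1}I\preceq\Sigma\preceq I,\qquad \kappa^{-1}\le\|\beta\|\le1. \tag{1}$$

Project $x_i$ onto the ball of radius $\sqrt{2d}$ and $y_i$ onto $[-\log d,\log d]$. Let $A$ and $b_0$ be the averages of $x_ix_i^T$ and $x_iy_i$ after projection. Their Euclidean sensitivities are at most $\Delta_1=2\sqrt2\,d/n$ and $\Delta_2=2\sqrt{2d}\log d/n$. The Gaussian mechanism with

$$t_d=\frac{2d^3}{n^2\rho_1},\qquad u_d=\frac{4d^2\log^2d}{n^2\rho_2}$$

therefore gives $(\rho_1+\rho_2)$-zero-concentrated differential privacy [5].

For pure privacy, use noise with density proportional to $\exp(-\epsilon_j\|z\|/\Delta_j)$. In dimension $D$ this is a Gaussian scale mixture whose variance is Gamma distributed with shape $(D+1)/2$ and scale $2\Delta_j^2/\epsilon_j^2$. Then $t_d$ and $u_d$ are random, and $t_d$ concentrates at $2d^5/(n^2\epsilon_1^2)$.

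### 4.2 Invariant models

The proofs use only the following properties. Fix $t>0$ and $u\ge0$.

**Definition 1.** An *invariant model* is a sequence of random tuples $\Theta=(\Sigma,\beta,A,b_0,t_d,u_d)$, with $d\to\infty$, such that:

1. The law of $\Theta$ is unchanged by $(\Sigma,\beta,A,b_0)\mapsto(O\Sigma O^T,O\beta,OAO^T,Ob_0)$ for every orthogonal $O$.
2. Eq. (1) holds, $A$ is symmetric, $t_d>0$ and $u_d\ge0$.
3. $\|A-\Sigma\|_{\rm op}+|t_d-t|\to0$ in probability, and $E\|b_0-\Sigma\beta\|^2+E|u_d-u|\to0$.

The data $\mathcal D$ consist of $Y=A+\sqrt{t_d}\,G$, the vector $b=b_0+\sqrt{u_d}\,\zeta$, and $n_0=o(d)$ clean records from the regression model. Given $\Theta$, the variables $G$, $\zeta$ and the clean records are independent.

Section 4.1 gives an invariant model under any rotation-invariant prior on $(\Sigma,\beta)$, provided that $n/d\to\infty$, $n$ is polynomial in $d$, and the noise levels converge. Indeed, any record is projected only with superpolynomially small probability, and the sampling errors are $O(\sqrt{d/n})$.

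Arbitrary fixed data sets satisfying Eq. (1) are also covered. Take $A=\Sigma$ to be the regularised Gram matrix and $\beta=A^{-1}b_0$ the non-private posterior mean, and apply a uniformly random rotation. Our estimators are equivariant, so this rotation does not change their risk.

Let $\mu_d$ be the empirical eigenvalue distribution of $\Sigma$. Define $\nu_d$ by $\int f\,d\nu_d=(\Sigma\beta)^Tf(\Sigma)\Sigma\beta$. It belongs to the compact convex set $\mathcal N$ of measures $\nu$ on $[1/\kappa,1]$ with $\kappa^{-2}\le\int a^{-2}d\nu(a)\le1$.

### 4.3 The Gaussian posterior

For $\operatorname{Im}z>0$ put $\hat g(z)=d^{-1}\operatorname{tr}(z-Y)^{-1}$ and $\hat\omega(z)=z-t\hat g(z)$. Let $\hat\nu$ minimise, over $\nu'\in\mathcal N$,

$$\int_0^1\Big|\,b^T(\lambda+i-Y)^{-1}b-u\hat g(\lambda+i)-\int\frac{d\nu'(a)}{\hat\omega(\lambda+i)-a}\Big|^2d\lambda .$$

Ties are broken using the criterion alone. Grids of $d$ points for $\lambda$ and $a$ turn this into a convex quadratic programme and do not affect the proofs.

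Given a function $\omega$, a measure $\nu$ and a smoothing parameter $\eta>0$, evaluate $\omega$ at $\lambda+i\eta$ and define

$$\begin{gathered}
F(m)=\int\frac{(a^{-1}-m)^2}{|\omega-a|^2}\,d\nu(a)+\frac ut\Big(1-\frac{\eta}{\operatorname{Im}\omega}\Big)m^2,\\
m_\eta(\lambda)=\arg\min_m F(m),\qquad s_\eta(\lambda)=t\min_mF(m).
\end{gathered}\tag{2}$$

Write $\hat m_\eta,\hat s_\eta$ for the functions obtained from $\hat\omega,\hat\nu$. The approximate posterior is

$$Q_\eta=N\big(\hat m_\eta(Y)b,\ \hat s_\eta(Y)/d\big).$$

### 4.4 The noise-corrected predictor

For a polynomial $h$ let $\hat Th(\lambda)=d^{-1}\sum_j\frac{h(\lambda)-h(\lambda_j)}{\lambda-\lambda_j}$. Minimise

$$b^T\big(\lambda h^2-2t\,h\hat Th-2h\big)(Y)\,b+\frac{2u}d\operatorname{tr}h(Y)$$

over polynomials of degree at most $k$, taking $h=0$ if the quadratic part is not positive definite. Let $\hat\beta_k$ be the projection of $h(Y)b$ onto the ball of radius $2\sqrt\kappa$. For $t=u=0$ the criterion is the one minimised by conjugate gradients.

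Suppose that $(\mu_d,\nu_d)\to(\mu,\nu)$. Let $\omega(z)$ be the solution in the upper half-plane of $z=\omega+t\int(\omega-a)^{-1}d\mu(a)$. Define measures $\mu_t,\nu_t$ by

$$\int\frac{d\mu_t(\lambda)}{z-\lambda}=\int\frac{d\mu(a)}{\omega(z)-a},\qquad \int\frac{d\nu_t(\lambda)}{z-\lambda}=\int\frac{d(\nu+u\mu)(a)}{\omega(z)-a},$$

and put $Th(\lambda)=\int\frac{h(\lambda)-h(\lambda')}{\lambda-\lambda'}d\mu_t(\lambda')$. The optimal risk is

$$R(\mu,\nu)=\int\frac{d\nu}a+\inf_{h\ \rm polynomial}\Big\{\int(\lambda h^2-2t\,hTh-2h)\,d\nu_t+2u\int h\,d\mu_t\Big\}. \tag{3}$$

### 4.5 Alternative methods

Plug-in and ridge estimators [1, 3] use filters of the form $1/(\lambda+\lambda_0)$. Operator shifting [12] corrects noisy linear systems within a prescribed family of estimators. Chen et al. [13] design private mechanisms that approximate a non-private Bayes estimator, which is a different task from conditioning on a given release.

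The closest mathematical work concerns rotation-invariant matrix denoising [14–16], which determines $E[\Sigma\mid Y]$. That approach also gives optimal point estimates when $b$ is independent of $\Sigma$. Independence fails even under the standard prior, in which $\beta$ is independent of $\Sigma$. The weight $|\omega-a|^{-2}$ in Eq. (2) is the kernel of Biane [17], which also underlies [15]. What is new here is the conditional law given both $Y$ and $b$, and the resulting optimality among all estimators.

## References

1. A. Honkela, M. Das, A. Nieminen, O. Dikmen and S. Kaski. Efficient differentially private learning improves drug sensitivity prediction. arXiv:1606.02109, 2016.
2. J. Foulds, J. Geumlek, M. Welling and K. Chaudhuri. On the theory and practice of privacy-preserving Bayesian data analysis. *UAI*, 2016.
3. Y.-X. Wang. Revisiting differentially private linear regression. *UAI*, 2018.
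4. C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
5. M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
6. O. Williams and F. McSherry. Probabilistic inference and differential privacy. *NIPS*, 2010.
7. G. Bernstein and D. Sheldon. Differentially private Bayesian linear regression. *NeurIPS*, 2019.
8. T. Kulkarni, J. Jälkö, A. Koskela, S. Kaski and A. Honkela. Differentially private Bayesian inference for generalized linear models. *ICML*, 2021.
9. N. Ju, J. Awan, R. Gong and V. Rao. Data augmentation MCMC for Bayesian inference from privatized data. *NeurIPS*, 2022.
10. A. Asiaee and S. Pal. Noise-calibrated inference from differentially private sufficient statistics in exponential families. arXiv:2603.02010, 2026.
11. G. Brown et al. Insufficient statistics perturbation: stable estimators for private least squares. arXiv:2404.15409, 2024.
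12. P. Etter and L. Ying. Operator shifting for general noisy matrix systems. *SIAM J. Math. Data Sci.*, 2022.
13. S. Chen, J. Ding, M. Majid and W. McKelvie. Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254, 2026.
14. O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Relat. Fields*, 2011.
15. J. Bun, R. Allez, J.-P. Bouchaud and M. Potters. Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory*, 2016.
16. A. Maillard, F. Krzakala, M. Mézard and L. Zdeborová. Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising. *J. Stat. Mech.*, 2022.
17. P. Biane. Processes with free increments. *Math. Z.*, 1998.
18. P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 1997.
19. D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.
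20. F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
21. J. L. Doob. A relativized Fatou theorem. *Proc. Natl. Acad. Sci.*, 1959.
22. D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.*, 1991.
23. D. Shlyakhtenko. A-valued semicircular systems. *J. Funct. Anal.*, 1999.
24. U. Haagerup. On Voiculescu's R- and S-transforms for free non-commuting random variables. *Fields Inst. Commun.*, 1997.
25. G. Cipolloni, L. Erdős, J. Henheik and O. Kolupaiev. Gaussian fluctuations for the equipartition principle for Wigner matrices. *Forum Math. Sigma*, 2023.

---

# Supplementary Information

## A Theoretical background

### A.1 Cited results

Besides the Gaussian Poincaré inequality and standard bounds on the extreme singular values of Gaussian matrices, we use three facts.

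**(F1)** [18] The function $\omega$ of Section 4.4 is well defined, analytic and injective on the upper half-plane, and extends continuously to $\mathbb R$. The measure $\mu_t$ is a probability measure with density $\operatorname{Im}\omega(\lambda)/(\pi t)$.

**(F2)** [19, 20] Let $(\theta_j)$ have a smooth positive density $p$ with respect to the uniform law on a product of unit spheres in $\mathbb R^{d_j}$, with $d_j\ge3$. There is a coupling with independent uniform vectors $(\theta'_j)$ such that

$$\sum_j(d_j-2)\,E\|\theta_j-\theta'_j\|^2\le\sum_j\frac{E\|\nabla_j\log p\|^2}{d_j-2}.$$

This combines the logarithmic Sobolev and Talagrand inequalities on spheres of radii $\sqrt{d_j-2}$, which have Ricci curvature one.

**(F3)** [21] If $\sigma$ is a finite measure on $\mathbb R$ and $f\in L^1(\sigma)$, the ratio of the Poisson integrals of $f\sigma$ and $\sigma$ at $\lambda+i\eta$ tends to $f(\lambda)$ as $\eta\to0$, for $\sigma$-almost every $\lambda$.

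Put $L=2+2\sqrt t$ and call $\{\lambda:\operatorname{Im}\omega(\lambda)>0\}$ the *bulk*. Constants $c,C$ depend only on $\kappa,t,u$ and on their subscripts.

Let $\omega=\omega(\lambda+i\eta)$ with $\eta\ge0$ and $\gamma=\operatorname{Im}\omega>0$. The imaginary part of the equation for $\omega$ gives

$$t\int|\omega-a|^{-2}d\mu=1-\eta/\gamma. \tag{4}$$

Hence $|\omega-\lambda-i\eta|\le\sqrt t$ by Cauchy–Schwarz. For $|\lambda|\le L$ and $\eta\le1$ it follows that

$$\operatorname{Re}\Big(1-t\int\frac{d\mu}{(\omega-a)^2}\Big)=\frac\eta\gamma+2t\gamma^2\int\frac{d\mu}{|\omega-a|^4}\ge\frac\eta\gamma+c\gamma^2. \tag{5}$$

### A.2 The limit model

**Definition 2.** A *fixed-orbit model* is an invariant model in which $\Theta$ is a uniformly random rotation of a deterministic tuple, and $(\mu_d,\nu_d)$ converges weakly to some $(\mu,\nu)$.

For the rest of Section A we work in a fixed-orbit model. Its limit is described by the Fock space construction of free probability [22, 23]. Set

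$$H_0=L^2(\nu)\oplus L^2(\mu),\qquad H=\bigoplus_{k\ge0}L^2(\mu)^{\otimes k}\otimes H_0,$$

with complex scalars. Let $\mathbf A$ multiply by the leftmost variable, and let $\ell v=1\otimes v$. Then $\ell^*$ vanishes on $H_0$, and $\ell^*f(\mathbf A)\ell=\int f\,d\mu$. Define

$$\mathbf G=\ell+\ell^*,\quad \mathbf Y=\mathbf A+\sqrt t\,\mathbf G,\quad \boldsymbol\beta=(a^{-1},0),\quad\boldsymbol\zeta=(0,1),\quad\mathbf b=(1,\sqrt u).$$

Spectral measures of vectors in $H$ always refer to $\mathbf Y$.

With $D=\omega(z)-\mathbf A$, direct multiplication gives a factorisation of the kind used in [24]:

$$z-\mathbf Y=(1-\sqrt t\,\ell^*D^{-1})\,D\,(1-\sqrt t\,D^{-1}\ell). \tag{6}$$

For $\operatorname{Im}z>0$, Eq. (4) shows that both outer factors can be inverted by Neumann series. As $\ell^*$ vanishes on $H_0$,

$$\langle v',(z-\mathbf Y)^{-1}v\rangle=\langle v',(\omega(z)-\mathbf A)^{-1}v\rangle,\qquad v,v'\in H_0. \tag{7}$$

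In particular, $\boldsymbol\zeta$ and $\mathbf b$ have spectral measures $\mu_t$ and $\nu_t$, and $\nu_t$ has a positive continuous density on the bulk.

Call a vector *finite* if it involves only finitely many $k$. The part of $H$ built on the second summand of $H_0$ is $\mathcal F=\bigoplus_{k\ge1}L^2(\mu)^{\otimes k}$. For finite $\xi\in\mathcal F$ and $v\in H$, the concatenation $\xi\otimes v$ is orthogonal to $H_0$ and has norm at most $C_v\|\xi\|$. It satisfies

$$\mathbf A(\xi\otimes v)=(\mathbf A\xi)\otimes v,\qquad \mathbf G(\xi\otimes v)=(\mathbf G\xi)\otimes v+\langle\boldsymbol\zeta,\xi\rangle v. \tag{8}$$

Since $\ell v=\boldsymbol\zeta\otimes v$, induction on the degree gives, for every polynomial $h$,

$$h(\mathbf Y)\ell v=(h(\mathbf Y)\boldsymbol\zeta)\otimes v+\sqrt t\,(Th)(\mathbf Y)v. \tag{9}$$

Pairing this with $\mathbf b$ shows that $\ell^*h(\mathbf Y)\mathbf b=\sqrt t\,(Th)(\mathbf Y)\mathbf b$. For real $h$ we obtain

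$$\begin{aligned}
\mathbf Ah(\mathbf Y)\mathbf b&=(\lambda h-tTh)(\mathbf Y)\mathbf b-\sqrt t\,\ell h(\mathbf Y)\mathbf b,\\
\langle h(\mathbf Y)\mathbf b,\mathbf Ah(\mathbf Y)\mathbf b\rangle&=\int(\lambda h^2-2t\,hTh)\,d\nu_t.
\end{aligned}\tag{10}$$

By a *step function* we mean one with finitely many jumps, none at an eigenvalue of $\mathbf Y$. There are only countably many eigenvalues, so step functions are dense in $L^2(\nu_t)$.

**Lemma 1.** *The eigenvalue distribution of $Y$ converges in probability to $\mu_t$. Form vectors from $\beta,\zeta,b$ by finitely many linear combinations and applications of $\Sigma$, $A$ and $f(Y)$, where each $f$ is continuous or a step function. Their inner products converge in probability to those of the corresponding vectors in $H$, with both $\Sigma$ and $A$ replaced by $\mathbf A$.*

*Proof.* Condition on the rotation and first take each $f$ to be a polynomial. By Definition 1 we may replace $(A,b_0,t_d,u_d)$ by $(\Sigma,\Sigma\beta,t,u)$.

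Let $P$ be a word in $\Sigma$ and $G$, write $\tau=d^{-1}\operatorname{tr}$, and let $v=\Sigma^j\beta$. The Poincaré inequality shows that $\tau(P)$ and $\beta^TPv$ have variance $O(1/d)$. Gaussian integration by parts gives

$$E\,\beta^TPGv=\sum_{P=P_1GP_2}E\tau(P_2)\;E\,\beta^TP_1v+o(1),$$

and the same recursion holds for $E\tau(PG\Sigma^j)$. By Eq. (8), the functionals $\langle\boldsymbol\beta,\cdot\,\boldsymbol\beta\rangle$ and $\langle\boldsymbol\zeta,\cdot\,\boldsymbol\zeta\rangle$ satisfy these recursions exactly. Induction on the number of factors $G$ identifies the limits. Independence of $\zeta$ gives $\zeta^TP\zeta-\tau(P)\to0$ and $\zeta^TP\beta\to0$.

Continuous $f$ follow by uniform approximation, because $\|Y\|_{\rm op}\le L$ with probability tending to one. Step functions are approximated by continuous functions one factor at a time, starting from the right. At each stage the limiting spectral measure has no atom at a jump. ∎

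### A.3 Two properties of the limit

Let $\mathcal K$ be the closed span of the vectors $\mathbf Y^j\mathbf b$. Let $\Pi$ be the orthogonal projection onto $\mathcal K$, which commutes with $\mathbf Y$. The first property accounts for outlying eigenvalues and spectral edges.

**Lemma 2.** *If $v\in H_0+\mathbf A\mathcal K$, the spectral measure of $(1-\Pi)v$ is absolutely continuous with respect to $\mu_t$.*

*Proof.* Let $\mathcal S$ be the set of $v$ such that $1_N(\mathbf Y)v\in\mathcal K$ for every $\mu_t$-null set $N$. These are exactly the vectors with the stated property. The set $\mathcal S$ is a closed $\mathbf Y$-invariant subspace containing $\mathcal K$ and $\boldsymbol\zeta$.

Let $v\in\mathcal S$ be finite and let $N$ be null. Choose polynomials $h_j$ that converge to $1_N$ in $L^2$ of the sum of $\mu_t$ and the spectral measure of $\ell v$. Then $h_j(\mathbf Y)\boldsymbol\zeta\to0$. Applying $1_N(\mathbf Y)$ to Eq. (9) gives

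$$1_N(\mathbf Y)\ell v=\lim_j\sqrt t\,(Th_j)(\mathbf Y)1_N(\mathbf Y)v\in\mathcal K .$$

Thus $\ell v\in\mathcal S$. Eq. (10) and closedness now give $\mathbf A\mathcal K\subset\mathcal S$.

If $v\in\mathcal S\cap H_0$, then $\mathbf Av=\mathbf Yv-\sqrt t\,\ell v$ also lies in $\mathcal S\cap H_0$. Starting from $(0,1)=\boldsymbol\zeta$ and $(1,0)=\mathbf b-\sqrt u\,\boldsymbol\zeta$, we obtain all pairs of polynomials. Hence $H_0\subset\mathcal S$. ∎

The second property says that $\mathbf A$ is almost scalar on a narrow band. It is an operator-norm analogue of eigenstate thermalisation for deformed Wigner matrices [25].

**Lemma 3.** *Let $B$ be an interval of length $\delta\le1$ on which $\operatorname{Im}\omega\ge\alpha>0$, and let $\mathbf P=1_B(\mathbf Y)$. Then*

$$\|\mathbf P(\mathbf A\mathbf Y-\mathbf Y\mathbf A)\mathbf P\|\le C_\alpha\delta^{3/2}.$$

*Proof.* Fix $\lambda\in B$. Put $\omega_+=\omega(\lambda)$, $\omega_-=\overline{\omega_+}$, $D_\pm=\omega_\pm-\mathbf A$ and $V_\pm=\sqrt t\,D_\pm^{-1}\ell$. By Eq. (4), both $V_\pm$ are isometries. The calculation behind Eq. (6) gives

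$$\lambda-\mathbf Y=(1-V_\mp^*)(D_\pm-\sqrt t\,\ell).$$

For a unit vector $v$ in the range of $\mathbf P$, set

$$v_\mp=\pm\frac{(D_\pm-\sqrt t\,\ell)v}{\omega_+-\omega_-}.$$

Then $v=v_++v_-$, $\|v_\pm\|\le C_\alpha$ and $\|(1-V_\pm^*)v_\pm\|\le\delta/(2\alpha)$. Every isometry $V$ satisfies $\|(1-V)w\|^2=2\operatorname{Re}\langle w,(1-V^*)w\rangle$. Therefore $v_\pm=V_\pm v_\pm+O_\alpha(\sqrt\delta)$.

Let $v'$ be a second such vector. Substituting the last relation on both sides gives, for $|f|\le1$,

$$\begin{aligned}
\langle v'_\pm,f(\mathbf A)v_\pm\rangle&=t\int\frac{f\,d\mu}{|\omega_+-a|^2}\,\langle v'_\pm,v_\pm\rangle+O_\alpha(\sqrt\delta),\\
\langle v'_\mp,f(\mathbf A)v_\pm\rangle&=t\int\frac{f\,d\mu}{(\omega_\pm-a)^2}\,\langle v'_\mp,v_\pm\rangle+O_\alpha(\sqrt\delta).
\end{aligned}$$

The second line with $f=1$, together with Eq. (5), shows that $\langle v'_\mp,v_\pm\rangle=O_\alpha(\sqrt\delta)$.

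Now take $f(a)=a-\bar a$, where $\bar a=t\int a|\omega_+-a|^{-2}d\mu$. The integral in the first line vanishes, so all four terms are $O_\alpha(\sqrt\delta)$. Hence $\|\mathbf P(\mathbf A-\bar a)\mathbf P\|\le C_\alpha\sqrt\delta$. The operator in the statement is the commutator of $\mathbf P(\mathbf A-\bar a)\mathbf P$ with $(\mathbf Y-\lambda)\mathbf P$, and the latter has norm at most $\delta$. ∎

### A.4 The posterior of a hidden vector

Let $e=\beta$, or let $e=\Sigma(q(Y)b-\beta)$ for a real step function $q$. Denote the corresponding vector in $H$ by $\mathbf e$, and write $\Pi\mathbf e=m_e(\mathbf Y)\mathbf b$. By Lemma 2, the spectral measure $\sigma$ of $(1-\Pi)\mathbf e$ has a density $s_e$ with respect to $\mu_t$.

**Theorem 1.** *In a fixed-orbit model, for all bounded continuous functions $m$ and $s\ge0$,*

$$\limsup_dE\,W_2^2\Big(\mathrm{Law}(e\mid\mathcal D),\,N\big(m(Y)b,s(Y)/d\big)\Big)\le\|m-m_e\|^2_{L^2(\nu_t)}+\|\sqrt s-\sqrt{s_e}\|^2_{L^2(\mu_t)}.$$

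*Proof.* (i) *Bands.* Fix $\alpha>0$. Partition $\mathbb R$ into two half-lines outside $[-L,L]$ and finitely many intervals of length at most $\delta$. Choose the endpoints to include the jumps of $q$ and to avoid the eigenvalues of $\mathbf Y$.

Call an interval $B$ *good* if $\sigma(B)>0$ and $\operatorname{Im}\omega\ge\alpha$ on $B$. Let $\sigma_{\rm bad}$ be the total $\sigma$-mass of the other intervals. For small $\delta$ it is at most $\sigma\{\operatorname{Im}\omega<2\alpha\}$. This tends to zero with $\alpha$, since $\sigma\ll\mu_t$.

Let $m_*$ equal the $\nu_t$-average of $m_e$ on each interval, and zero on intervals of zero mass. Let $s_*=\sigma(B)/\mu_t(B)$ on good intervals and $s_*=0$ elsewhere. As $\delta\to0$,

$$r:=\|m_*-m_e\|_{L^2(\nu_t)}\to0,\qquad \|s_*-s_e\|_{L^1(\mu_t)}\le\sigma_{\rm bad}+o(1).$$

Put $P_B=1_B(Y)$ and $f_B=P_B(e-m_*(Y)b)$. By Lemma 1,

$$\langle f_B,P_Bb\rangle\to0,\qquad\|f_B\|^2\to\sigma(B)+\int_B(m_e-m_*)^2d\nu_t .$$

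(ii) *Removing the observed directions.* For good $B$, let $E_B$ consist of the vectors in the range of $P_B$ that are orthogonal to $b$ and to all clean covariates. Its dimension $d_B$ satisfies $d_B/d\to\mu_t(B)>0$.

The projection $e_B$ of $e$ onto $E_B$ equals that of $f_B$. We claim that $e_B=f_B+o_P(1)$. The component of $f_B$ along $P_Bb$ vanishes because $\nu_t(B)>0$.

Next condition on $(\Theta,G,\zeta)$, and project the clean covariates onto the orthogonal complement of $P_Bb$ in the range of $P_B$. They form a matrix $X$ with $o(d)$ independent Gaussian columns, whose covariance on that space lies between $I/\kappa$ and $I$. Its smallest squared singular value is at least $d\mu_t(B)/(2\kappa)$ with probability tending to one. Also $E\|X^Tf_B\|^2\le n_0\|f_B\|^2$ conditionally. So the projection of $f_B$ onto the range of $X$ vanishes, which proves the claim.

Write $e_B=\|e_B\|\theta_B$ with a unit vector $\theta_B\in E_B$. All moments of $\|e\|$ and $\|b\|$ are bounded, so

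$$\limsup_dE\Big\|e-m_*(Y)b-\sum_{B\ \rm good}\sqrt{\sigma(B)}\,\theta_B\Big\|^2\le r^2+\sigma_{\rm bad}. \tag{11}$$

(iii) *Rotating within the bands.* We may restrict to the event that $d_B-2\ge d\mu_t(B)/2$ for all good $B$. This event depends only on $\mathcal D$, and its probability tends to one.

The group $\Gamma=\prod_{B\ \rm good}SO(E_B)$ is determined by $\mathcal D$. It fixes $b$, $q(Y)b$ and the clean covariates. Rotating $\Theta$ by $U\in\Gamma$, with the data held fixed, therefore replaces $e$ by $Ue$.

The law of $\Theta$ given $b$ and the clean records is invariant under all rotations that fix $b$ and the clean covariates. Observing $Y$ multiplies this law by a factor proportional to $\exp(d\operatorname{tr}(YA)/(2t_d))$. Consequently, given $\mathcal D$ and the $\Gamma$-orbit of $\Theta$, the tuple is the rotation of a representative $\Theta^0$ by a random $U\in\Gamma$. The density of $U$ with respect to Haar measure is proportional to

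$$\exp\Big(\frac d{2t_d}\operatorname{tr}(YUA^0U^T)\Big).$$

We take $\theta_B=U\theta_B^0$, which also defines $\theta_B$ when $e_B=0$. These vectors have a smooth positive joint density $p$ on the product of the unit spheres of the $E_B$.

Let $\xi\in E_B$ be orthogonal to $\theta_B$. The generator $\xi\theta_B^T-\theta_B\xi^T$ moves $\theta_B$ in the direction $\xi$ and fixes the other bands. The derivative of the exponent along it is $-(d/t_d)\,\xi^T(AY-YA)\theta_B$. The corresponding derivative of $\log p$ is the conditional mean of this quantity given all the $\theta_B$. Jensen's inequality, followed by averaging over the orbit and the data, gives

$$E\|\nabla_B\log p\|^2\le(d/t_d)^2\,E\|P_B(AY-YA)\theta_B\|^2 .$$

The norm on the right is at most $2|B|\,\|A\|_{\rm op}$, and $\theta_B=f_B/\|f_B\|+o_P(1)$. By Lemmas 1 and 3, the last expectation has upper limit at most $C_\alpha|B|^3$.

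Apply (F2) conditionally, divide by $d$, and use $\mu_t(B)\ge\alpha|B|/(\pi t)$. We obtain vectors $\theta'_B$, independent and uniform given $\mathcal D$, with

$$\limsup_d\sum_{B\ \rm good}\mu_t(B)\,E\|\theta_B-\theta'_B\|^2\le C_\alpha\sum_{B\ \rm good}\frac{|B|^3}{\mu_t(B)}\le C'_\alpha\delta .$$

For every $M$ we have $\sigma(B)\le M\mu_t(B)+\sigma(B\cap\{s_e>M\})$. Replacing $\theta_B$ by $\theta'_B$ in Eq. (11) therefore costs at most $MC'_\alpha\delta+4\sigma\{s_e>M\}$ in limiting mean square.

(iv) *Passing to a Gaussian.* Realise $\theta'_B$ as the normalised projection onto $E_B$ of a standard Gaussian vector $g$ independent of $\mathcal D$. Since $E_B$ has codimension $o(d)$ in the range of $P_B$,

$$\sum_{B\ \rm good}\sqrt{\sigma(B)}\,\theta'_B-\sqrt{s_*(Y)/d}\;g\to0$$

in mean square. Hence $\limsup_dE\,W_2^2$ between $\mathrm{Law}(e\mid\mathcal D)$ and $N(m_*(Y)b,s_*(Y)/d)$ tends to zero if we first let $\delta\to0$, and then $M\to\infty$ and $\alpha\to0$.

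Finally, couple this Gaussian to $N(m(Y)b,s(Y)/d)$ using the same $g$. By Lemma 1 the mean squared distance tends to $\|m-m_*\|^2_{L^2(\nu_t)}+\|\sqrt s-\sqrt{s_*}\|^2_{L^2(\mu_t)}$. The triangle inequality and step (i) complete the proof. ∎

## B Noise-aware linear regression

### B.1 The mean and variance functions

Write $m_\beta,s_\beta$ for the functions of Section A.4 with $e=\beta$. Let $m_\eta,s_\eta$ be given by Eq. (2) with the limiting $\omega$ and $\nu$.

**Lemma 4.** *On the bulk, $m_\beta$ and $s_\beta$ are given by Eq. (2) with $\eta=0$. Moreover, uniformly in $\mu$ and $\nu\in\mathcal N$,*

$$\|m_\eta-m_\beta\|_{L^2(\nu_t)}+\|\sqrt{s_\eta}-\sqrt{s_\beta}\|_{L^2(\mu_t)}\to0\qquad(\eta\to0).$$

*Proof.* By Eq. (4), the coefficient of $m^2$ in $F$ is $w_\eta=\int|\omega-a|^{-2}d(\nu+u\mu)$. The spectral measures of the pairs $(\mathbf b,\mathbf b)$, $(\mathbf b,\boldsymbol\beta)$ and $(\boldsymbol\beta,\boldsymbol\beta)$ are $\nu_t$, $m_\beta\nu_t$ and $m_\beta^2\nu_t+s_\beta\mu_t$. By Eq. (7), their Poisson integrals are $\operatorname{Im}\omega/\pi$ times

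$$w_\eta,\qquad\int\frac{a^{-1}d\nu}{|\omega-a|^2},\qquad\int\frac{a^{-2}d\nu}{|\omega-a|^2},$$

respectively. These extend continuously to the bulk, and (F1) gives the first claim. The function $m_\eta$ is the ratio of the second quantity to the first. So (F3) gives $m_\eta\to m_\beta$ almost everywhere for $\nu_t$, including outside the bulk.

For uniformity, the expression in brackets in Eq. (5) equals $1/\omega'$, and $\eta/\gamma+c\gamma^2\ge c'\eta^{2/3}$. Hence, for $|\lambda|\le L$,

$$|\omega(\lambda+i\eta)-\omega(\lambda)|\le C\eta^{1/3}. \tag{12}$$

This gives uniform convergence of $m_\eta$ and $s_\eta$ on $\{\operatorname{Im}\omega\ge\alpha\}$.

It remains to treat $J=\{|\lambda|\le L:\operatorname{Im}\omega(\lambda)<\alpha\}$. Let $a_\eta$ be the point of $[1/\kappa,1]$ nearest to $\omega=\omega(\lambda+i\eta)$. Then $|a^{-1}-a_\eta^{-1}|\le\kappa^2|\omega-a|$ on that interval, and $\nu$ has mass at most one. Therefore

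$$s_\eta/t+w_\eta(m_\eta-a_\eta^{-1})^2=F(a_\eta^{-1})\le\kappa^4+\kappa^2u/t. \tag{13}$$

Thus $s_\eta$ and $s_\beta$ are uniformly bounded. As $\mu_t(J)\le C\alpha$, the set $J$ contributes at most $C\alpha$ to the squared norm for $s$.

For small $\eta$, Eq. (12) gives $\operatorname{Im}\omega(\lambda+i\eta)\le2\alpha$ on $J$. The Poisson integral of $\nu_t$ then shows that $\nu_t[\lambda-\eta,\lambda+\eta]\le4\alpha\eta\,w_\eta$. Cover $[-L,L]$ by $O(1/\eta)$ intervals of length $\eta$. By Eq. (13),

$$\int_J(m_\eta-a_\eta^{-1})^2d\nu_t\le C\alpha\eta\int\frac{d\nu_t(\lambda)}{\nu_t[\lambda-\eta,\lambda+\eta]}\le C'\alpha .$$

Fatou's lemma gives the same bound for $m_\beta-a_0^{-1}$, and $a_\eta\to a_0$ uniformly by Eq. (12). Let $\eta\to0$ and then $\alpha\to0$. ∎

### B.2 Asymptotic normality of the posterior

**Theorem 2.** *In every invariant model,*

$$\lim_{\eta\to0}\limsup_{d\to\infty}E\,W_2^2\big(\mathrm{Law}(\beta\mid\mathcal D),Q_\eta\big)=0 .$$

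*The inner limit has a bound that tends to zero with $\eta$ and otherwise depends only on $\kappa,t,u$.*

*Proof.* Consider first a fixed-orbit model. Lemma 1 and Eq. (7) give $\hat\omega\to\omega$ and

$$b^T(z-Y)^{-1}b-u\hat g(z)\to\int\frac{d\nu(a)}{\omega(z)-a}$$

in probability. By equicontinuity, the convergence is locally uniform in the upper half-plane. The criterion defining $\hat\nu$ therefore converges uniformly on $\mathcal N$ to a continuous function.

This limit vanishes only at $\nu$, because a Cauchy transform is determined by its values on the curve $\omega([0,1]+i)$. By compactness, $\hat\nu\to\nu$ in probability. So $\hat m_\eta\to m_\eta$ and $\hat s_\eta\to s_\eta$ uniformly on $[-L,L]$. Also $0\le\hat m_\eta\le\kappa$, and $\hat s_\eta$ is bounded as in Eq. (13). Theorem 1 and Lemma 4 now bound the inner limit by a number $\varphi(\eta)$ that tends to zero and does not depend on $(\mu,\nu)$.

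In a general invariant model, reveal the orbit of $\Theta$ under the orthogonal group. This can only increase $E\,W_2^2$, because $W_2^2(\cdot,Q_\eta)$ is convex and $Q_\eta$ depends only on $\mathcal D$.

Choose $\delta_d\to0$ so that the four deviations in part 3 of Definition 1 are at most $\delta_d$ with probability tending to one. The complementary event contributes $o(1)$, since $W_2^2\le C(1+\|b\|^2)$ is uniformly integrable. Among the remaining orbits, choose for each $d$ one whose conditional error is within $1/d$ of the supremum. By compactness, every subsequence of these orbits has a further subsequence that is a fixed-orbit model. The bound $\varphi(\eta)$ follows. ∎

The squared Wasserstein distances of the $d$ coordinate marginals sum to at most the joint one. By symmetry they have equal expectations. Theorem 2 therefore also holds for the law of each $\sqrt d\,\beta_j$.

### B.3 Optimal prediction

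Write $\|v\|_\Sigma^2=v^T\Sigma v$. Let $R_d=\inf E\|\hat\beta-\beta\|_\Sigma^2$, where the infimum is over all measurable functions $\hat\beta$ of $\mathcal D$.

**Theorem 3.** *In a fixed-orbit model, $R_d\to R(\mu,\nu)$. In every invariant model,*

$$\lim_{k\to\infty}\limsup_{d\to\infty}\big(E\|\hat\beta_k-\beta\|_\Sigma^2-R_d\big)=0,$$

*and the convergence in $k$ is uniform over models with given $\kappa,t,u$.*

*Proof.* (i) *Upper bound.* We have $\mathbf A\boldsymbol\beta=\mathbf b-\sqrt u\,\boldsymbol\zeta$ and $\langle h(\mathbf Y)\mathbf b,\boldsymbol\zeta\rangle=\sqrt u\int h\,d\mu_t$. Together with Eq. (10), this identifies Eq. (3) as

$$R=\min_{v\in\mathcal K}\|v-\boldsymbol\beta\|_{\mathbf A}^2 .$$

Let $R_k$ be the minimum over the span of $\mathbf b,\dots,\mathbf Y^k\mathbf b$, so that $R_k\downarrow R$.

By Lemma 1, the coefficients of the criterion in Section 4.4 converge to those in Eq. (3). The limiting quadratic part is positive definite, because $\mathbf A\succeq I/\kappa$ and $\nu_t$ has infinite support. Hence the minimisers converge in probability. The limiting vector has norm at most $\sqrt\kappa$, so the final projection is inactive with probability tending to one. Bounded convergence gives $E\|\hat\beta_k-\beta\|_\Sigma^2\to R_k$.

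(ii) *Lower bound.* The minimiser $v_*\in\mathcal K$ satisfies $\Pi\mathbf A(v_*-\boldsymbol\beta)=0$. Choose a step function $q$ with $\|q(\mathbf Y)\mathbf b-v_*\|\le\alpha$, and let $e=\Sigma(q(Y)b-\beta)$. Then $\|m_e\|_{L^2(\nu_t)}\le\alpha$.

Apply Theorem 1 with $m=0$ and with $s$ approaching $s_e$ in $L^1(\mu_t)$. The distance between two means is at most $W_2$. Thus $\bar e=E[e\mid\mathcal D]$ satisfies $\limsup E\|\bar e\|^2\le\alpha^2$.

Write an arbitrary estimator of finite risk as $q(Y)b+\psi$. Its risk is at least

$$E\|q(Y)b-\beta\|_\Sigma^2+E\big[2\langle\psi,\bar e\rangle+\|\psi\|^2/\kappa\big]\ \ge\ E\|q(Y)b-\beta\|_\Sigma^2-\kappa E\|\bar e\|^2 .$$

Hence $\liminf R_d\ge R-\kappa\alpha^2$ for every $\alpha>0$. This proves the first claim.

(iii) *Uniformity.* Every pair $(\mu,\nu)$ arises from a fixed-orbit model. To see this, let $\beta$ be carried by $o(d)$ eigenvalues on an increasingly fine grid, and place the other eigenvalues at quantiles of $\mu$.

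Suppose that $(\mu^j,\nu^j)\to(\mu,\nu)$. From a model for each $j$, choose a dimension $d_j>d_{j-1}$ at which the two measures and the Bayes risk are within $1/j$ of their limits. These choices form a fixed-orbit model with limit $(\mu,\nu)$. The first claim then gives $R(\mu^j,\nu^j)\to R(\mu,\nu)$, so $R$ is continuous.

Each $R_k$ is continuous as well, being a continuous function of finitely many moments. Dini's theorem gives $\sup_{\mu,\nu}(R_k-R)\to0$.

In a general invariant model, revealing the orbit can only lower $R_d$, and the loss of $\hat\beta_k$ is bounded. Choosing worst orbits as in Theorem 2 bounds the inner limit by $\sup_{\mu,\nu}(R_k-R)$. ∎

The risk of $\hat\beta_k$ is constant on each orbit of $(\Sigma,\beta)$. The maximum risk of any estimator on an orbit is at least the Bayes risk for the uniform prior on it. Thus, as $d\to\infty$ and then $k\to\infty$, the estimator $\hat\beta_k$ is minimax on every rotation-invariant subset of the parameter space (1).

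### B.4 Example: the standard isotropic prior

Let $\beta$ be independent of $\Sigma$, with $\|\beta\|\to r$ and $\mu_d\to\mu$. Then $d\nu=r^2a^2d\mu$. For $\lambda$ in the bulk write $\omega(\lambda)=\chi+i\gamma$.

By Eq. (4), $t|\omega-a|^{-2}d\mu(a)$ is a probability measure. The real part of the equation for $\omega$ gives its mean, and the identity $(a-\chi)^2=|\omega-a|^2-\gamma^2$ gives its second moment:

$$a_1=2\chi-\lambda,\qquad a_2=t+3\chi^2-2\chi\lambda-\gamma^2 .$$

Eq. (2) becomes

$$m_\beta=\frac{r^2a_1}{r^2a_2+u},\qquad s_\beta=r^2(1-a_1m_\beta).$$

The function $a_1$ is the optimal matrix denoiser of [15]. Unless $\mu$ is a point mass, $a_2>a_1^2$, and therefore $m_\beta<1/a_1$ even when $u=0$. Inverting the optimally denoised Gram matrix thus fails to give the posterior mean.

Ignoring the noise can be much worse. If $-\lambda_0$ lies in the bulk, then $\nu_t$ has positive density there, and Lemma 1 gives $\|(Y+\lambda_0I)^{-1}b\|\to\infty$ in probability. The posterior mean filter lies in $[0,\kappa]$ at every noise level.
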